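\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\srd}{\mathrm{SRD}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bq}{{\bf q}}
\newcommand{\ba}{{\bf a}}
\newcommand{\msg}{{\bf m}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}

\begin{document}

\title{The Multidimensional Gaussian Sequential Rate-Distortion Problem With a Rate Constraint at Every Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
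We determine the least weighted mean-squared error with which a $p$-dimensional Gauss-Markov source can be tracked over a finite horizon when every stage has its own information rate constraint. The rates may be deterministic, or finite-valued random variables revealed causally to both ends, which covers packet-drop links with acknowledgments. Noise covariances and weights are positive definite, and the dynamics are arbitrary. Although the associated covariance program is not convex, the optimum over all causal kernels is given by the unique solution of a \emph{two-sided} reverse water-filling system, in which a covariance runs forward in time and a weight runs backward. This value bounds every sequential code from below, and it is attained in the limit of many independent copies of the source. The converse rests on a matrix-valued entropy, and it also gives a lower bound for non-Gaussian noise of finite variance and entropy. For deterministic rates, plain iteration of the system converges geometrically from every positive definite starting point, at a cost of $O(p^3)$ operations per stage and sweep. For a time-invariant source and a positive rate, the stationary iteration converges exactly when the rate exceeds the stabilization limit, and it then yields the asymptotic sequential rate-distortion function without semidefinite programming.
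\end{abstract}

\begin{IEEEkeywords}
Sequential rate-distortion (SRD) function, reverse water-filling, Gauss-Markov process, entropy power inequality, packet drops, contraction.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

How well can a linear system be tracked or controlled through a link that carries a limited amount of information at each time step? To answer this question, Tatikonda, Sahai and Mitter \cite{tsm} used the sequential rate-distortion (SRD) function, which goes back to Gorbunov and Pinsker \cite{gp}. For vector sources they proposed to apply reverse water-filling to the prediction error at every step. Stavrou, Tanaka and Tatikonda \cite{stt} showed that this rule is not optimal. They also proved, building on \cite{tkpm}, that the asymptotic SRD function is the value of a semidefinite program (SDP).

Two things are missing from this picture. First, the SDP accounts for the \emph{sum} of the rates, whereas a link limits \emph{each} of them, and capacity left unused at one step is lost. With per-stage constraints the covariance program is not convex, and the usual proof that Gaussian kernels are optimal does not apply. Second, the counterexample of \cite{stt} does not say whether some other water-filling procedure is correct in general. This paper settles both points with one system of equations.

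\subsection{Related Literature}

Sequential coding with one rate per stage was introduced by Viswanathan and Berger \cite{vb} and developed by Ma and Ishwar \cite{mi}. They described the achievable region through auxiliary random variables and evaluated the sum rate for scalar Gaussian sources. Khina, Kostina, Khisti and Hassibi \cite{kkkh} found the whole region for independent copies of a \emph{scalar} Gauss-Markov source, including random rates and packet drops; see also \cite{sst}. This is the closest earlier result to our Theorem~\ref{thm:main}. In the scalar case greedy coding is optimal, since there is no choice of what to describe. For vector sources, Kostina and Hassibi \cite{kh} derived converses from the entropy power inequality. These allow non-Gaussian noise but are in general not tight even for Gaussian noise.

For the convex sum-rate problem, reverse water-filling algorithms are known under structural assumptions on the system matrices \cite{ss}. First-order conditions with a forward and a backward recursion were obtained by Fox and Tishby \cite{ft} for related control problems, and by Afrouzi and Yang \cite{ay} and Miao, Wu and Young \cite{mwy} for a constant or discounted price of information. Our equations have the same form as those of \cite{ay,mwy}, with the price replaced by a water level that meets the rate of each stage. These authors iterate their equations numerically. We are not aware of a published proof of global convergence.

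Three of our tools have clear ancestors. The converse is a matrix form of the argument by which Verd\'u and Guo \cite{vg} deduced the entropy power inequality from the I-MMSE relation \cite{gsv}. Related vector extremal inequalities appear in \cite{lv}, and a matrix-valued entropy appears in another context in \cite{shenfeld}. The contraction of the map $P\mapsto APA\T+W$ in the Riemannian metric is due to Bougerol \cite{bougerol}. Our codes use random spherical codebooks as in \cite{lapidoth}.

\subsection{Contributions}

Throughout, the noise covariances and distortion weights are positive definite. No commutativity, stability or high-rate assumption is made.

The first contribution is the exact solution of the finite-horizon Gaussian problem under an arbitrary rate schedule, deterministic or causally revealed (Theorem~\ref{thm:main}). The two-sided water-filling equations have exactly one solution, and it is optimal among all causal kernels, Gaussian or not. It gives the operational limit of sequential coding, and of LQG control, as the number of independent copies grows.

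The second contribution is a lower bound of the same form for any noise of finite variance and entropy (Theorem~\ref{thm:nongauss}). The covariance is replaced by an \emph{entropy-power matrix}, and the bound is exact for Gaussian noise.

The third contribution is algorithmic. One step of reverse water-filling, viewed as a map on pairs of matrices, is nonexpansive. For deterministic schedules it follows that plain iteration converges globally and geometrically (Theorem~\ref{thm:iter}). In the time-invariant case this gives a correct replacement for the algorithm refuted in \cite{stt} (Theorem~\ref{thm:stat}).

Section~\ref{sec:form} states the problem and Section~\ref{sec:prior} collects known facts. The results are in Section~\ref{sec:main}, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\paragraph*{\bf Notation} Random variables are in boldface, logarithms are natural, and $h$ is differential entropy. We write $\preceq$ for the semidefinite order, $\ip{X}{Y}=\tr(XY)$ and $\|x\|_\Theta^2=x\T\Theta x$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The deterministic matrix $\Cov(\bx|\bu)$ is the covariance of $\bx-\E(\bx|\bu)$.

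\section{Problem Formulation}\label{sec:form}

\subsection{Rate Schedules}

To treat deterministic and random rates together, we let $t$ range over the nodes of a finite tree with root $0$. The parent of $t$ is $t^-$, and $\bx^t$ lists the variables on the path from $0$ to $t$. Terms indexed by $0^-$ are absent. The source is
\begin{equation}\label{eq:source}
\bx_0=\bw_0,\qquad \bx_t=A_t\bx_{t^-}+\bw_t\in\mathbb R^p,
\end{equation}
where the $\bw_t\sim\mathcal N(0,W_t)$ are independent along each path and $W_t\succ0$. Each node has a weight $\Theta_t\succ0$ and a rate $R_t\in[0,\infty)$.

A \emph{deterministic schedule} is the path $\{0,\dots,n\}$ with $t^-=t-1$. In a \emph{random schedule}, the nodes are the histories of a finite-valued process that is independent of the noise and is revealed causally to the encoder and the decoder. The probability of a node is absorbed into $\Theta_t$. For a packet-drop link with immediate acknowledgments, a node branches into two children with rates $R$ and $0$. The encoder need not know whether the current packet will arrive, because it can always send the message meant for the first child.

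\subsection{Finite-Time Distortion-Rate Functions}

The sequential distortion-rate function of the schedule is
\begin{equation}\label{eq:Dsrd}
D^{\srd}\triangleq\inf\ \sum_t\E\|\bx_t-\by_t\|^2_{\Theta_t}
\quad\text{s.t.}\quad I(\bx^t;\by_t|\by^{t^-})\le R_t\ \ \text{for all }t,
\end{equation}
where the infimum is over all causal kernels ${\bf P}(dy_t|y^{t^-},x^t)$.

For the operational problem \cite{vb,mi,kkkh}, let the columns of $\bX_t\in\mathbb R^{p\times N}$ be $N$ independent copies of the source. A sequential code sends a message $\msg_t=f_t(\bX^t)$ that takes at most $e^{NR_t}$ values, and it reproduces $\bY_t=g_t(\msg^t)$. We define
\begin{equation}\label{eq:DN}
D_N\triangleq\inf_{\text{codes}}\ \frac1N\sum_t\E\|\Theta_t^{1/2}(\bX_t-\bY_t)\|_F^2 .
\end{equation}

\subsection{Asymptotic Limit}

In the time-invariant case, $A_t=A$ and $W_t=W$ for $t\ge1$, and $\Theta_t=\Theta$. As in \cite{stt}, $R^{\srd}(D)$ is the limit as $n\to\infty$ of the least value of $I(\bx^n;\by^n)/(n+1)$ over causal kernels with $\E\|\bx_t-\by_t\|_\Theta^2\le D$ for all $t\le n$. The stabilization limit is
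\[
R_{\min}\triangleq\sum_i\log\max\{1,|\lambda_i(A)|\}.
\]

\section{Prior Work on Gaussian Sensors and Reverse Water-Filling}\label{sec:prior}

\subsection{Linear Sensors and the Semidefinite Representation}

\begin{lemma}[\cite{tkpm}]\label{lem:sensor}
Let $0\prec P_t\preceq\Sigma_t\triangleq A_tP_{t^-}A_t\T+W_t$ for all $t$. Write $P_t^{-1}-\Sigma_t^{-1}=E_t\T E_t$ with $E_t$ of full row rank. Let $\bq_t=E_t\bx_t+{\bf z}_t$ with independent standard Gaussian ${\bf z}_t$, and let $\by_t=\E(\bx_t|\bq^t)$. Then $\bx_t-\by_t$ has covariance $P_t$, and
\begin{equation}\label{eq:rate}
I(\bx^t;\by_t|\by^{t^-})=\tfrac12\log\det\Sigma_t-\tfrac12\log\det P_t .
\end{equation}
\end{lemma}

This is the Kalman filter along each path. Its gain has full column rank, so $\by^t$ and $\bq^t$ determine each other. By \cite[Theorem~1]{stt} and \cite{tkpm},
\begin{equation}\label{eq:sdp}
R^{\srd}(D)=\min\Big\{\tfrac12\log\frac{\det(APA\T+W)}{\det P}:\ 0\prec P\preceq APA\T+W,\ \ip{\Theta}{P}\le D\Big\}.
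\end{equation}
This program is convex, so $R^{\srd}$ is convex and nonincreasing.

\begin{remark}\label{rem:fail}
Both steps that lead to \eqref{eq:sdp} fail for \eqref{eq:Dsrd}. The first step replaces a kernel by the Gaussian one with the same second moments. This does not increase the sum of the rates, but it can increase one of them. For $p=1$, let $\by_0$ be a fine quantization of $|\bx_0|$ and let $\by_1=\mathrm{sign}(\bx_0)\by_0$. Stage $1$ costs at most $\log2$, while in the Gaussian replacement its cost is arbitrarily large.

The second step uses convexity in $(P_t)$. Take $p=2$, $n=1$, $W_0=7I$, $A_1=W_1=I$, $e^{2R_0}=7$ and $e^{2R_1}=16$. With $P_1=I$, both $P_0=\diag(1,7)$ and $P_0=\diag(7,1)$ are feasible. Their average would need $e^{2R_1}\ge25$.
\end{remark}

\subsection{One Step of Reverse Water-Filling}

Given a covariance $\Sigma\succ0$ and a weight $\Omega\succ0$, choose $G$ with $\Sigma=GG\T$ and $G\T\Omega G=\diag(\omega_i)$. For a water level $\theta>0$, put $\alpha_i=\min\{1,\theta/\omega_i\}$ and
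\begin{equation}\label{eq:wf}
P=G\diag(\alpha_i)G\T,\qquad \Gamma=(G^{-1})\T\diag(\alpha_i\omega_i)G^{-1}.
\end{equation}
For each $R\ge0$, exactly one $\theta\in(0,\max_i\omega_i]$ satisfies $\prod_i\alpha_i=e^{-2R}$. With this level we write $(P,\Gamma)=\Phi_R(\Sigma,\Omega)$. Here $P$ is the classical reverse water-filling error covariance, and $\Gamma$ is the weight reduced by the same factors. Both are given by matrix functions of $\Sigma^{1/2}\Omega\Sigma^{1/2}$. Hence they do not depend on the choice of $G$, and $\theta$, $P$ and $\Gamma$ are continuous in $(\Sigma,\Omega)$.

\begin{lemma}\label{lem:wf}
We have $0\prec P\preceq\Sigma$, $0\prec\Gamma\preceq\Omega$, $P\preceq\theta\Omega^{-1}$, $\Gamma\preceq\theta\Sigma^{-1}$, and
\begin{gather}
M\triangleq\theta\Sigma^{-1}-\Gamma=\theta P^{-1}-\Omega\succeq0,\qquad \ip{M}{\Sigma-P}=0,\label{eq:M}\\
P+\theta\Gamma^{-1}=\Sigma+\theta\Omega^{-1},\qquad
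\frac{\det P}{\det\Sigma}=\frac{\det\Gamma}{\det\Omega}=e^{-2R}.\label{eq:sort}
\end{gather}
\end{lemma}
\begin{proof}
In the basis $G$ all matrices are diagonal. The $i$th entries of $\Sigma$, $\Omega$, $P$, $\Gamma$ and $M$ are $1$, $\omega_i$, $\min\{1,\theta/\omega_i\}$, $\min\{\omega_i,\theta\}$ and $\max\{\theta-\omega_i,0\}$.
\end{proof}

\section{Main Results}\label{sec:main}

The rule of \cite{tsm} water-fills the prediction covariance against the current weight $\Theta_t$. The \emph{two-sided reverse water-filling equations} use instead a weight that is propagated backward by the same operation:
\begin{subequations}\label{eq:two}
\begin{align}
(P_t,\Gamma_t)&=\Phi_{R_t}(\Sigma_t,\Omega_t),\label{eq:two-a}\\
\Sigma_t&=W_t+A_tP_{t^-}A_t\T,\label{eq:two-b}\\
\Omega_t&=\Theta_t+\sum_{c:\,c^-=t}A_c\T\Gamma_cA_c .\label{eq:two-c}
\end{align}
\end{subequations}
The water level in \eqref{eq:two-a} is denoted by $\theta_t$.

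\subsection{Exact Solution for Every Rate Schedule}

\begin{theorem}\label{thm:main}
Consider the Gaussian source \eqref{eq:source} on a finite tree, with arbitrary $A_t$, $W_t\succ0$, $\Theta_t\succ0$ and $R_t\ge0$. The equations \eqref{eq:two} have exactly one positive definite solution. With $D^*\triangleq\sum_t\ip{\Theta_t}{P_t}$,
\begin{equation}\label{eq:main}
D^{\srd}=\inf_{N\ge1}D_N=\lim_{N\to\infty}D_N=D^* .
\end{equation}
The kernel of Lemma~\ref{lem:sensor} attains $D^{\srd}$, and every optimal kernel has $\Cov(\bx_t|\by^t)=P_t$ for all $t$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $p=1$, \eqref{eq:two-a} gives $P_t=e^{-2R_t}\Sigma_t$ whatever $\Omega_t$ is, and we recover the recursion of \cite{kkkh}. For $p>1$, the directions described at a node depend in general on the later dynamics and rates.

The main difficulty is the converse. A single number such as $h(\bx_t|\by^t)$ does not record in which directions the uncertainty lies, so we refine it to a matrix. Let $\bx$ have finite second moments, let $h(\bx|\bu)$ be finite, and let $V\succ0$. With $\bv\sim\mathcal N(0,V)$ independent of $(\bx,\bu)$, define
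\begin{equation}\label{eq:Lambda}
\Lambda_V(\bx|\bu)\triangleq\int_0^\infty\Big[\Cov\big(\bx\,\big|\,\bu,\sqrt s\,\bx+\bv\big)-\frac{V}{1+s}\Big]ds .
\end{equation}
The integral converges by Lemma~\ref{lem:Lambda} in Appendix~\ref{app:conv}. For $\bw\sim\mathcal N(0,W)$ the integrand of $\Lambda_W(\bw)$ vanishes, so $\Lambda_W(\bw)=0$.

\begin{lemma}\label{lem:conv}
Fix any positive definite solution of \eqref{eq:two}. Let $\bx_t$ obey the recursion \eqref{eq:source} with noises $\bw_t$ of finite second moments and finite entropy, not necessarily Gaussian or of covariance $W_t$. Let $\bu_t$ be random variables such that $\bw_t$ is independent of $(\bx^{t^-},\bu^{t^-})$ and $I_t\triangleq I(\bx_t;\bu_t|\bu^{t^-})<\infty$. Put $K_t=\Cov(\bx_t|\bu^t)$. Then
\begin{equation}\label{eq:conv}
\sum_t\ip{\Theta_t}{K_t-P_t}+2\sum_t\theta_t(I_t-R_t)\ \ge\ \sum_t\ip{\Gamma_t}{\Lambda_{W_t}(\bw_t)} .
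\end{equation}
The inequality is strict unless $K_t=P_t$ for all $t$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} determines the whole rate-distortion region. For fixed rates, the set of asymptotically achievable tuples $(D_t)$ of per-stage mean-squared errors is closed and upward closed. It is also convex, since the copies can be split between two codes. By separation, $(D_t)$ is achievable if and only if, for all $\mu_t>0$, the sum $\sum_t\mu_tD_t$ is at least the value $D^*$ for the weights $\Theta_t=\mu_tI$.
\end{remark}

Now consider $N$ independent copies of a plant $\bx_{k+1}=A\bx_k+B\ba_k+\bw_{k+1}$, with Gaussian noise and initial state as above. The encoder sees the states, and the controls are functions of the messages. The cost per plant is $\sum_{k=0}^n\E(\|\bx_{k+1}\|_Q^2+\|\ba_k\|_U^2)$, where $Q\succeq0$ and $U\succ0$. Completion of squares rewrites it as $J_0+\sum_k\E\|\ba_k-L_k\bx_k\|^2_{\Psi_k}$, where $J_0$ is the full-information cost and $L_k,\Psi_k$ come from the control Riccati recursion. For a node $t$ at time $k$, let $\Theta_t^0$ be $L_k\T\Psi_kL_k$ times the probability of $t$.

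\begin{corollary}\label{cor:lqg}
Let $D^*_\epsilon$ be the value $D^*$ for the weights $\Theta_t^0+\epsilon I$. The least cost per plant is at least $J_0+\lim_{\epsilon\downarrow0}D^*_\epsilon$ for every $N$, and it tends to this value as $N\to\infty$.
\end{corollary}
\begin{proof}
Let $\bar\bx_t$ be the uncontrolled state. Since $\bx_t-\bar\bx_t$ is a function of the earlier messages, encoders for $\bx$ and for $\bar\bx$ correspond to each other. Given an encoder for $\bar\bx$, the best control is $L_k\E(\bx_t|\msg^t)$. The least cost is thus $J_0$ plus the value of \eqref{eq:DN} for $\bar\bx$ with the weights $\Theta^0_t$. With conditional-mean decoding, adding $\epsilon I$ to the weights raises this value by at most $\epsilon\sum_t\E\|\bar\bx_t\|^2$, uniformly in $N$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{Non-Gaussian Noise}

Write $D^*(W)$ for the value $D^*$ as a function of the matrices $(W_t)$.

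\begin{theorem}\label{thm:nongauss}
Every random vector $\bw$ with finite second moments and finite entropy has an \emph{entropy-power matrix}, that is, a matrix $\underline W\succ0$ with $\Lambda_{\underline W}(\bw)=0$. Any such matrix satisfies
\[
\underline W\preceq\Cov(\bw),\qquad \tfrac12\log\det(2\pi e\,\underline W)=h(\bw).
\]
Suppose that the independent noises in \eqref{eq:source} have mean zero, covariances $W_t$ and finite entropies, and let $\underline W_t$ be entropy-power matrices for them. Then
\begin{equation}\label{eq:sandwich}
D^*(\underline W)\le\inf_N D_N\le\limsup_{N\to\infty}D_N\le D^*(W),\qquad D^*(\underline W)\le D^{\srd}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:nongauss}.
\end{proof}

If $\bw$ has independent components, $\underline W$ can be taken to be the diagonal matrix of their entropy powers. If $\bw$ is Gaussian, then $\underline W=\Cov(\bw)$ and the two bounds in \eqref{eq:sandwich} meet.

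\subsection{Convergence of the Iteration}

We equip the positive definite matrices with the Riemannian distance $\delta(X,X')=\|\log(X^{-1/2}X'X^{-1/2})\|_F$. A curve $X(s)$ has speed $\|X^{-1/2}\dot XX^{-1/2}\|_F$, and any two points are joined by a shortest curve \cite[Ch.~6]{bhatia}. The distance $d$ between two tuples of matrices is the Euclidean norm of the vector of their componentwise distances. Note that $\delta(X,X')\le s$ implies $e^{-s}X\preceq X'\preceq e^sX$.

\begin{lemma}\label{lem:nonexp}
For every $R\ge0$, the map $\Phi_R$ is nonexpansive. That is, if $(P,\Gamma)=\Phi_R(\Sigma,\Omega)$ and $(P',\Gamma')=\Phi_R(\Sigma',\Omega')$, then
\[
\delta(P,P')^2+\delta(\Gamma,\Gamma')^2\le\delta(\Sigma,\Sigma')^2+\delta(\Omega,\Omega')^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:iter}.
\end{proof}

A \emph{sweep} $\mathcal T$ takes a tuple $z=(\Sigma_t,\Omega_t)_t$, computes all $(P_t,\Gamma_t)$ from \eqref{eq:two-a}, and returns the right-hand sides of \eqref{eq:two-b} and \eqref{eq:two-c}. It needs one symmetric eigendecomposition and $O(p^3)$ further operations per stage.

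\begin{theorem}\label{thm:iter}
In the setting of Theorem~\ref{thm:main}, let the schedule be deterministic. Let $z^*=(\Sigma_t^*,\Omega_t^*)_t$ solve \eqref{eq:two}, and let $\kappa\ge1$ be the least number such that $\Sigma_t^*\preceq\kappa W_t$ and $\Omega_t^*\preceq\kappa\Theta_t$ for all $t$. Then, for every positive definite tuple $z$ and every $k\ge1$,
\begin{equation}\label{eq:geo}
e^{d(\mathcal T^kz,\,z^*)}-1\le\Big(1-\frac1\kappa\Big)^k\big(e^{d(z,z^*)}-1\big).
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:iter}.
\end{proof}

For $0<\epsilon<1$, it follows that $\lceil\kappa(d(z,z^*)+\log(1/\epsilon))\rceil$ sweeps give every $P_t$, and hence $D^*$, to within a factor $e^{\pm\epsilon}$. By Lemma~\ref{lem:wf},
\[
\kappa\le1+\max_t\theta_t\cdot\max_{t\ge1}\|W_t^{-1/2}A_t\Theta_{t-1}^{-1/2}\|^2,
\]
and neither $p$ nor $n$ appears explicitly in this bound.

\subsection{The Time-Invariant Problem}

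The stationary form of \eqref{eq:two} involves a single pair of matrices:
\begin{equation}\label{eq:stat}
(P,\Gamma)=\Phi_R(\Sigma,\Omega),\qquad\Sigma=W+APA\T,\qquad\Omega=\Theta+A\T\Gamma A .
\end{equation}

\begin{theorem}\label{thm:stat}
Let $A$ be arbitrary, $W\succ0$, $\Theta\succ0$ and $R>0$. The equations \eqref{eq:stat} have a positive definite solution if and only if $R>R_{\min}$. In that case:
\begin{itemize}
\item[(i)] The solution is unique. The iteration of \eqref{eq:stat} converges to it from every positive definite pair and satisfies \eqref{eq:geo}, with $\kappa$ defined in the same way.
\item[(ii)] The number $D(R)\triangleq\ip{\Theta}{P}$ satisfies $R^{\srd}(D(R))=R$. Every $D>0$ with $R^{\srd}(D)>R_{\min}$ is of this form.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:stat}.
\end{proof}

\begin{remark}
The factor in \eqref{eq:geo} cannot be improved. For $p=1$ it equals $A^2e^{-2R}$, and equality holds when $\Sigma\ge\Sigma^*$ and $\Omega=\Omega^*$. In particular, $\kappa$ can be large near the stabilization limit. For comparison, \eqref{eq:sdp} has $p(p+1)/2$ unknowns, so one dense Newton step for it costs $O(p^6)$ operations.
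\end{remark}

\begin{remark}
In the counterexample of \cite{stt}, $A=\diag(a,0)$ and $W=\Theta=I$. Here \eqref{eq:stat} gives $P=\diag(D_1,D_2)$ with $D_1(1+a^2D_1)=\theta$ and $D_2=\min\{1,\theta\}$. The factor $1+a^2D_1$ comes from the backward equation, and it is what the rule of equal distortions omits.
\end{remark}

\section{Conclusions}\label{sec:concl}

Reverse water-filling solves the multidimensional Gaussian SRD problem once it is applied to the weight as well as to the covariance. For positive definite noise covariances and weights, the resulting equations give the exact optimum under any finite rate schedule, although the covariance program is not convex. Two limitations remain. Convergence of the iteration is proved only for deterministic schedules. For codes that act on a single copy of the source, $D^*$ is shown only to be a lower bound.

\appendices

\section{Proof of Lemma~\ref{lem:conv}}\label{app:conv}

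We first establish four properties of \eqref{eq:Lambda}.

\begin{lemma}\label{lem:Lambda}
Assume that the random vectors below have finite second moments and that the corresponding conditional entropies are finite. Let $K=\Cov(\bx|\bu)$. Then \eqref{eq:Lambda} converges absolutely, and the following hold.
\begin{itemize}
\item[(a)] $\ip{V^{-1}}{\Lambda_V(\bx|\bu)}=2h(\bx|\bu)-\log\det(2\pi eV)$.
\item[(b)] $\Lambda_V(\bx|\bu)\preceq K-V$, with equality only if $K=V$.
\item[(c)] If $\bw$ is independent of $(\bx,\bu)$ and $W\succ0$, then
\[
\Lambda_{AVA\T+W}(A\bx+\bw|\bu)\succeq A\Lambda_V(\bx|\bu)A\T+\Lambda_W(\bw).
\]
\item[(d)] If $0\prec V'\preceq V$, $M\succeq0$ and $\ip{M}{V-V'}=0$, then
\[
\ip{M}{\Lambda_{V'}(\bx|\bu,\bu')}\le\ip{M}{\Lambda_V(\bx|\bu)}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $C(s)=\Cov(\bx|\bu,\sqrt s\,\bx+\bv)$.

\underline{Proof of (a) and (b)}: The vector I-MMSE relation \cite[Theorem~2]{gsv}, applied to $V^{-1/2}\bx$ conditionally on $\bu$, states that
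\[
2I(\bx;\sqrt S\,\bx+\bv|\bu)=\int_0^S\ip{V^{-1}}{C(s)}\,ds .
\]
The left side equals $2h(\bx+S^{-1/2}\bv|\bu)-\log\det(2\pi eV)+p\log S$. The entropy in this expression is at least $h(\bx|\bu)$. Its limit superior as $S\to\infty$ is at most $h(\bx|\bu)$, because relative entropy with respect to a Gaussian law is lower semicontinuous and the second moments converge. Subtracting $\int_0^S p(1+s)^{-1}ds$ and letting $S\to\infty$ gives (a), as an improper integral.

Finite entropy forces $K\succ0$. The best linear estimate of $\bx-\E(\bx|\bu)$ shows that $C(s)\preceq(K^{-1}+sV^{-1})^{-1}$. With $\tilde K=V^{-1/2}KV^{-1/2}$, integration gives
\begin{equation}\label{eq:defect}
\Lambda_V(\bx|\bu)=V^{1/2}(\log\tilde K)V^{1/2}-\int_0^\infty\big[(K^{-1}+sV^{-1})^{-1}-C(s)\big]ds .
\end{equation}
The last integrand is positive semidefinite, and its pairing with $V^{-1}$ has a finite integral by (a). This proves absolute convergence. Finally, $\log\tilde K\preceq\tilde K-I$, with equality only if $\tilde K=I$. This proves (b).

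\underline{Proof of (c)}: Let $\bv'\sim\mathcal N(0,W)$ be independent of everything else. Then $A\bv+\bv'$ has covariance $AVA\T+W$. The observation $\sqrt s(A\bx+\bw)+A\bv+\bv'$ is a function of $\sqrt s\,\bx+\bv$ and $\sqrt s\,\bw+\bv'$, and revealing these two separately can only reduce the error covariance. Since $(\bw,\bv')$ is independent of $(\bx,\bu,\bv)$,
\[
\Cov\big(A\bx+\bw\,\big|\,\bu,\sqrt s(A\bx+\bw)+A\bv+\bv'\big)\succeq AC(s)A\T+\Cov(\bw|\sqrt s\,\bw+\bv').
\]
Subtract $(AVA\T+W)/(1+s)$ and integrate.

\underline{Proof of (d)}: An observation with noise covariance $V$ is obtained from one with noise covariance $V'$ by adding independent noise. So the error covariance $C'(s)$ that appears in $\Lambda_{V'}(\bx|\bu,\bu')$ satisfies $C'(s)\preceq C(s)$. Pair this with $M$, use $\ip MV=\ip M{V'}$, and integrate.
\end{proof}

We now prove Lemma~\ref{lem:conv}. The entropies $h(\bx_t|\bu^{t^-})\ge h(\bw_t)$ and $h(\bx_t|\bu^t)=h(\bx_t|\bu^{t^-})-I_t$ are finite. We may therefore define
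\[
F_t=\Lambda_{\Sigma_t}(\bx_t|\bu^{t^-}),\qquad H_t=\Lambda_{P_t}(\bx_t|\bu^t).
\]
Let $M_t$ be the matrix in \eqref{eq:M} at node $t$. Then
\begin{align*}
2\theta_t(I_t-R_t)
&=\ip{\theta_t\Sigma_t^{-1}}{F_t}-\ip{\theta_tP_t^{-1}}{H_t}&&\text{by (a) and \eqref{eq:sort}}\\
&=\ip{\Gamma_t}{F_t}-\ip{\Omega_t}{H_t}+\ip{M_t}{F_t-H_t}&&\text{by \eqref{eq:M}}\\
&\ge\ip{\Gamma_t}{F_t}-\ip{\Omega_t}{H_t}&&\text{by (d) and \eqref{eq:M}}\\
&\ge\ip{A_t\T\Gamma_tA_t}{H_{t^-}}+\ip{\Gamma_t}{\Lambda_{W_t}(\bw_t)}-\ip{\Omega_t}{H_t}&&\text{by (c) and \eqref{eq:two-b}.}
\end{align*}
At the root, the first term of the last line is absent. Sum over $t$. By \eqref{eq:two-c}, the total coefficient of $H_t$ is $-\Theta_t$. Hence
\[
\sum_t\ip{\Theta_t}{H_t}+2\sum_t\theta_t(I_t-R_t)\ge\sum_t\ip{\Gamma_t}{\Lambda_{W_t}(\bw_t)} .
\]
By (b) and $\Theta_t\succ0$, we have $\ip{\Theta_t}{H_t}\le\ip{\Theta_t}{K_t-P_t}$, and this is strict unless $K_t=P_t$. \qed

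\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\underline{Existence}: Define $\bar\Sigma_t=W_t+A_t\bar\Sigma_{t^-}A_t\T$ and $\bar\Omega_t=\Theta_t+\sum_{c^-=t}A_c\T\bar\Omega_cA_c$. The tuples with $W_t\preceq\Sigma_t\preceq\bar\Sigma_t$ and $\Theta_t\preceq\Omega_t\preceq\bar\Omega_t$ form a compact convex set. The continuous map $\mathcal T$ sends this set into itself, because $P_t\preceq\Sigma_t$ and $\Gamma_t\preceq\Omega_t$. Brouwer's theorem gives a solution of \eqref{eq:two}.

\underline{Optimality and uniqueness}: Fix a solution. By Lemma~\ref{lem:sensor} and \eqref{eq:sort}, its kernel is feasible for \eqref{eq:Dsrd} and has distortion $D^*$. For any feasible kernel, apply Lemma~\ref{lem:conv} with $\bu_t=\by_t$. The right side of \eqref{eq:conv} is zero, and $I_t\le I(\bx^t;\by_t|\by^{t^-})\le R_t$. So the distortion is at least $\sum_t\ip{\Theta_t}{K_t}\ge D^*$, and equality forces $K_t=P_t$ for all $t$.

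The kernel of any other solution is optimal by the same argument, so that solution has the same $P_t$. It then has the same $\Sigma_t$ by \eqref{eq:two-b}, and the same $\Omega_t$ and $\Gamma_t$ by induction from the leaves.

\underline{Converse for codes}: The $N$ copies form one source of dimension $Np$, with data $I_N\otimes A_t$, $I_N\otimes W_t$, $I_N\otimes\Theta_t$ and rates $NR_t$. Tensoring the solution with $I_N$ solves its equations, with the same levels. Apply Lemma~\ref{lem:conv} with $\bu_t=\msg_t$. Since $\msg_t$ takes at most $e^{NR_t}$ values, $I_t\le NR_t$. Hence $D_N\ge D^*$.

\underline{Achievability}: We construct a random code such that, in probability as $N\to\infty$,
\begin{equation}\label{eq:gram}
N^{-1}(\bX_t-\bY_t)(\bX_t-\bY_t)\T\to P_t\quad\text{for all }t .
\end{equation}
Suppose that $t$ is the root or that \eqref{eq:gram} holds at $t^-$. The noise at $t$ has mean zero and is independent of the past. By the law of large numbers, the normalized Gram matrix of $\bX_t-A_t\bY_{t^-}$ tends to $\Sigma_t$. Let $G$ and $\alpha_i$ be as in \eqref{eq:wf} at node $t$, and let $\xi_1,\dots,\xi_p\in\mathbb R^N$ be the rows of $G^{-1}(\bX_t-A_t\bY_{t^-})$. Their normalized Gram matrix tends to $I$.

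For each $i$ with $\alpha_i<1$, draw a fresh codebook of $\lfloor\alpha_i^{-N/2}\rfloor$ independent uniform points on the sphere of radius $\sqrt{N(1-\alpha_i)}$. The encoder sends the index of the point $c_i$ that maximizes $c_i\cdot\xi_i$. If $\alpha_i=1$, put $c_i=0$. There are at most $\prod_i\alpha_i^{-N/2}=e^{NR_t}$ messages. The decoder sets $\bY_t=A_t\bY_{t^-}+G\,[c_1,\dots,c_p]\T$.

A uniform direction has cosine at least $\gamma\in(0,1)$ with a fixed direction with probability $(1-\gamma^2)^{N/2+o(N)}$. For $\alpha_i<1$, the cosine between $c_i$ and $\xi_i$ therefore tends to $\sqrt{1-\alpha_i}$. Thus, for every $i$ and in probability,
\[
c_i=(1-\alpha_i+o(1))\,\xi_i+\eta_i,\qquad\eta_i\perp\xi_i,\qquad N^{-1}\|\eta_i\|^2\to\alpha_i(1-\alpha_i).
\]
Given $\xi_1,\dots,\xi_p$, the $\eta_i$ are independent, and the law of $\eta_i$ is rotation invariant in $\xi_i^\perp$. So $N^{-1}\eta_i\cdot\xi_j\to0$ and $N^{-1}\eta_i\cdot\eta_j\to0$ for $i\ne j$. The normalized Gram matrix of the rows $\xi_i-c_i$ tends to $\diag(\alpha_i^2+\alpha_i(1-\alpha_i))=\diag(\alpha_i)$. This proves \eqref{eq:gram}.

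The quantity $N^{-1}\|\bY_t\|_F^2$ is bounded by a constant. The quantity $N^{-1}\|\bX_t\|_F^2$ is an average of i.i.d.\ integrable variables, so it is uniformly integrable. Hence the distortion, averaged over the codebooks, tends to $D^*$. Some realization of the codebooks does at least as well as the average, so $\limsup_ND_N\le D^*$. \qed

\section{Proof of Theorem~\ref{thm:nongauss}}\label{app:nongauss}

For invertible $L$ we have $\Lambda_{LVL\T}(L\bw)=L\Lambda_V(\bw)L\T$, so we may assume that $\Cov(\bw)=I$. Put $\gamma=p\log(2\pi e)-2h(\bw)\ge0$. For a symmetric matrix $Z$, let $V=e^{-Z}$, let $\bv\sim\mathcal N(0,V)$ be independent of $\bw$, and define
\[
\Delta(Z)=\int_0^\infty V^{-1/2}\big[(I+sV^{-1})^{-1}-\Cov(\bw|\sqrt s\,\bw+\bv)\big]V^{-1/2}\,ds\ \succeq0 .
\]
By \eqref{eq:defect}, $V^{-1/2}\Lambda_V(\bw)V^{-1/2}=Z-\Delta(Z)$. Taking traces and using Lemma~\ref{lem:Lambda}(a) gives $\tr\Delta(Z)=\gamma$ for every $Z$.

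We check that $\Delta$ is continuous. Let $\phi_V$ be the density of $\bv$. For fixed $s>0$, the error covariance in the integrand equals $I-\int g(y)g(y)\T/f(y)\,dy$, where $f(y)=\E\phi_V(y-\sqrt s\,\bw)$ and $g(y)=\E[\bw\,\phi_V(y-\sqrt s\,\bw)]$. We have $\|g\|^2/f\le\E[\|\bw\|^2\phi_V(y-\sqrt s\,\bw)]$. All these functions are continuous in $V$, and the integral of the bound over $y$ is the constant $p$. By the generalized dominated convergence theorem, the integrand of $\Delta$ is continuous in $Z$. That integrand is in turn dominated by its own trace, whose integral over $s$ is the constant $\gamma$. A second use of the same theorem shows that $\Delta$ is continuous.

Thus $\Delta$ maps the compact convex set $\{Z\succeq0:\tr Z=\gamma\}$ continuously into itself. At a fixed point, $\Lambda_V(\bw)=0$. The two stated properties of $\underline W$ follow from parts (b) and (a) of Lemma~\ref{lem:Lambda}.

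For the lower bounds in \eqref{eq:sandwich}, apply Lemma~\ref{lem:conv} to the solution of \eqref{eq:two} for the matrices $\underline W_t$. The right side of \eqref{eq:conv} vanishes. It also vanishes for $N$ copies, since by independence the matrix $\Lambda_{I_N\otimes\underline W_t}$ of the stacked noise is $I_N\otimes\Lambda_{\underline W_t}(\bw_t)$. The converse arguments of Appendix~\ref{app:main} then apply unchanged. The upper bound holds because the achievability proof used only the independence, means and covariances of the noises. \qed

\section{Proofs of Lemma~\ref{lem:nonexp} and Theorem~\ref{thm:iter}}\label{app:iter}

\underline{Proof of Lemma~\ref{lem:nonexp}}: Let $\theta$ and $\theta'$ be the two levels. By Lemma~\ref{lem:wf}, the matrices
\[
X=\Sigma-P,\qquad Y=\theta\Omega^{-1}-P,\qquad M'=\theta'\Sigma'^{-1}-\Gamma',\qquad S'=\Omega'-\Gamma'
\]
are positive semidefinite. They satisfy $\theta\Gamma^{-1}=P+X+Y$ and $\theta'P'^{-1}=\Gamma'+M'+S'$. Therefore
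\begin{align}
&\theta'\ip{\Sigma'^{-1}}{\Sigma}+\theta\ip{\Omega'}{\Omega^{-1}}-\theta'\ip{P'^{-1}}{P}-\theta\ip{\Gamma'}{\Gamma^{-1}}\nonumber\\
&\quad=\ip{\Gamma'+M'}{P+X}+\ip{\Gamma'+S'}{P+Y}-\ip{\Gamma'+M'+S'}{P}-\ip{\Gamma'}{P+X+Y}\nonumber\\
&\quad=\ip{M'}{X}+\ip{S'}{Y}\ \ge0 .\label{eq:rearr}
\end{align}
Let $\psi(V,V')=\ip{V'^{-1}}{V}-\log\det(V'^{-1}V)-p$. Both pairs have the same rate, so \eqref{eq:sort} gives $\det(P'^{-1}P)=\det(\Sigma'^{-1}\Sigma)$ and $\det(\Gamma^{-1}\Gamma')=\det(\Omega^{-1}\Omega')$. Hence \eqref{eq:rearr} becomes
\begin{equation}\label{eq:kl}
\theta'\psi(P,P')+\theta\,\psi(\Gamma',\Gamma)\le\theta'\psi(\Sigma,\Sigma')+\theta\,\psi(\Omega',\Omega).
\end{equation}
If $e^{\nu_i}$ are the eigenvalues of $V'^{-1}V$, then $\psi(V,V')=\sum_i(e^{\nu_i}-1-\nu_i)$ and $\delta(V,V')^2=\sum_i\nu_i^2$. So $\psi=\frac12\delta^2(1+O(\delta))$ as $\delta\to0$.

Now let $z'=(\Sigma',\Omega')$ tend to $z=(\Sigma,\Omega)$. Then $\theta'\to\theta$ and $\Phi_R(z')\to\Phi_R(z)$, and \eqref{eq:kl} yields
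\[
\limsup_{z'\to z}\frac{d(\Phi_R(z'),\Phi_R(z))}{d(z',z)}\le1 .
\]
This holds at every $z$. Along a unit-speed shortest curve $z(s)$, the continuous function $s\mapsto d(\Phi_R(z(s)),\Phi_R(z(0)))$ thus has upper Dini derivative at most $1$ everywhere. It is therefore at most $s$. \qed

\underline{Proof of Theorem~\ref{thm:iter}}: Write $\mathcal T=\mathcal L\circ\Phi$, where $\Phi$ applies \eqref{eq:two-a} at every stage and $\mathcal L$ is the affine map in \eqref{eq:two-b} and \eqref{eq:two-c}. By Lemma~\ref{lem:nonexp}, $\ell\triangleq d(\Phi(z),\Phi(z^*))\le d(z,z^*)$. Let $(P_t(s),\Gamma_t(s))_t$, $0\le s\le\ell$, be a unit-speed shortest curve from $\Phi(z^*)$ to $\Phi(z)$, and let $(\Sigma_t(s),\Omega_t(s))_t$ be its image under $\mathcal L$.

Put $b=\kappa-1$. Since $P_{t-1}(s)\preceq e^sP^*_{t-1}$, we have $A_tP_{t-1}(s)A_t\T\preceq be^sW_t$. So the matrix $C=\Sigma_t(s)^{-1/2}A_tP_{t-1}(s)^{1/2}$ satisfies $\|C\|^2\le be^s/(1+be^s)$. Moreover,
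\[
\Sigma_t^{-1/2}\dot\Sigma_t\Sigma_t^{-1/2}=C\big(P_{t-1}^{-1/2}\dot P_{t-1}P_{t-1}^{-1/2}\big)C\T .
\]
The speed of $\Sigma_t$ is thus at most $be^s/(1+be^s)$ times that of $P_{t-1}$. In the same way, the speed of $\Omega_t$ is at most this factor times that of $\Gamma_{t+1}$. The matrices $\Sigma_0$ and $\Omega_n$ are constant. On a path, each input of $\mathcal L$ enters at most one output. Hence
\[
d(\mathcal Tz,z^*)\le\int_0^\ell\frac{be^s}{1+be^s}\,ds=\log\frac{1+be^\ell}{1+b},
\]
that is, $e^{d(\mathcal Tz,z^*)}-1\le\frac{b}{1+b}(e^\ell-1)$. Iterating gives \eqref{eq:geo}. \qed

\section{Proof of Theorem~\ref{thm:stat}}\label{app:stat}

\underline{A supporting line}: Suppose that \eqref{eq:stat} has a solution at some rate $r$, with level $\theta$. We claim that
\begin{equation}\label{eq:tangent}
D-\ip{\Theta}{P}+2\theta\big(R^{\srd}(D)-r\big)\ge0\quad\text{for all }D>0 .
\end{equation}
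The constant sequence solves \eqref{eq:two} on $\{0,\dots,n\}$ if $W_0$ is replaced by $\Sigma$ and $\Theta_n$ by $\Omega$. Take any causal kernel with finite mutual information and with distortion at most $D$ at each time. Since $\sum_tI_t\le I(\bx^n;\by^n)$, Lemma~\ref{lem:conv} gives
\[
n\big(D-\ip{\Theta}{P}\big)+\ip{\Omega}{K_n-P}+2\theta\big(I(\bx^n;\by^n)-(n+1)r\big)\ge\ip{\Gamma}{\Lambda_\Sigma(\bx_0)} .
\]
The right side does not depend on $n$, and $K_n\preceq D\Theta^{-1}$. Minimizing over kernels, dividing by $n+1$ and letting $n\to\infty$ proves \eqref{eq:tangent}.

\underline{Necessity of $R>R_{\min}$}: There is nothing to prove if $R_{\min}=0$. Otherwise choose $L$ of full row rank with $LA=A_uL$, where $A_u$ carries the eigenvalues of $A$ outside the unit circle. Then $L\Sigma L\T\succ A_u(LPL\T)A_u\T$. Since $P\preceq\Sigma$ and Schur complements are monotone,
\[
e^{2R}=\frac{\det\Sigma}{\det P}\ge\frac{\det(L\Sigma L\T)}{\det(LPL\T)}>(\det A_u)^2=e^{2R_{\min}} .
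\]

\underline{Sufficiency}: Let $R>R_{\min}$. We first find $D'$ with $R^{\srd}(D')<R$. Let $S=(1+\epsilon)\diag(\max\{1,|\lambda_i(A)|^2\})$, with $\epsilon>0$ so small that $\frac12\log\det S<R$. A rescaled real Jordan form gives coordinates in which $AA\T\prec S$. For large $c$, we then have $cAA\T+W\preceq cS$ and $W_0\preceq cS$. Use the constant sensor with $E\T E=c^{-1}(I-S^{-1})$. By induction, its Kalman filter has $\Sigma_t\preceq cS$ and $P_t\preceq cI$. Its distortion is therefore bounded, and its rate at each step is $\frac12\log\det(I+E\Sigma_tE\T)\le\frac12\log\det S$. This gives $D'$.

Choose $\bar\theta$ with $2\bar\theta(R-R^{\srd}(D'))>D'$. Modify the iteration of \eqref{eq:stat} by using the level $\min\{\theta,\bar\theta\}$ in \eqref{eq:wf}. The modified map is continuous. By Lemma~\ref{lem:wf}, it preserves the compact convex set
\[
W\preceq\Sigma\preceq W+\bar\theta A\Theta^{-1}A\T,\qquad\Theta\preceq\Omega\preceq\Theta+\bar\theta A\T W^{-1}A .
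\]
It therefore has a fixed point, which solves \eqref{eq:stat} at some rate $r\ge R$. If $r>R$, the level is $\bar\theta$, and \eqref{eq:tangent} at $D'$ contradicts the choice of $\bar\theta$. Hence $r=R$.

\underline{Proof of (i)}: The proof of Theorem~\ref{thm:iter} applies to a single pair, since the new $\Sigma$ depends only on $P$ and the new $\Omega$ only on $\Gamma$. This gives \eqref{eq:geo}, and \eqref{eq:geo} implies uniqueness.

\underline{Proof of (ii)}: The matrix $P$ is feasible in \eqref{eq:sdp}, so $R^{\srd}(D(R))\le R$. The reverse inequality is \eqref{eq:tangent} at $D=D(R)$. In particular, $R^{\srd}$ takes every value above $R_{\min}$. Being convex and nonincreasing, it takes each such value only once. This proves the last assertion. \qed

\end{document}
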